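\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bF}{\mathbf F}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\boldsymbol\epsilon}
\newcommand{\bh}{\boldsymbol\eta}

\begin{document}

\begin{center}
\large\bf The minimal number of knots for empirical likelihood inference in partial functional linear regression models
\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}
\bf Abstract
\end{center}

We study the B-spline empirical likelihood and Wald regions for the regression parameters of a partial functional linear model. The model satisfies the conditions of Yuan and Zhang (2017), with $C^m$ coefficient functions, and the splines have degree $m-1$ and $N_n=o(n)$ knots. We find the least order of $N_n$ at which the regions can have the correct limiting coverage in every such model. For nonrandom knots it is $n^{1/(4m)}$, so the known exponent is sharp. For random knots independent of the data it drops to $n^{1/(4m+2)}$, and a jittered grid attains this order. If the covariance eigenvalues satisfy $\sum_{j>b}\lambda_j=o(b^{-2q})$, these two orders do not change, while for knots chosen from the observed curves the least order is $n^{1/(4m+4q+2)}$. Below each order we construct a fixed model in which the coverage tends to zero along a subsequence. The last lower bound also holds for knots chosen from the whole sample, and for any basis chosen from the curves.

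\section{Introduction}

When a predictor is a curve, its regression coefficient is a function, and the coefficient has to be regularized before it can be fitted. One can project onto principal components (Hall and Horowitz (2007)), penalize roughness (Crambes et al.\ (2009)), or run least squares on a space of splines. In the last method the user chooses the number and the positions of the knots.

The partial functional linear model has a vector of scalar predictors in addition to the curve, and their coefficient $\beta$ is often the parameter of interest. Shin (2009) estimated it by principal components. Zhou et al.\ (2016) proved asymptotic normality of the spline estimator, and Li and Zhu (2020) developed penalized tests.

Yuan and Zhang (2017) applied the empirical likelihood (EL) of Owen (1990, 2001) to the spline estimating equation and obtained a weighted chi-square limit. They use splines of degree $m-1$, coefficient functions in $C^m$, and $N_n\asymp n^r$ nonrandom knots, where
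\[
\frac1{4m}<r<\frac12 .
\]
The general theory of series estimators in partially linear models (Donald and Newey (1994), Cattaneo et al.\ (2018)) allows many more terms, but it stops at the same lower exponent. With the classical spline approximation rate, the bias condition of Cattaneo et al.\ reads $N_n/n^{1/(4m)}\to\infty$.

We determine how far the lower end of this range can be moved. The answer depends on how the knots are placed.
\begin{itemize}
\item For nonrandom knots the exponent $1/(4m)$ cannot be lowered. This is so even for Gaussian curves with geometrically decaying eigenvalues and a polynomial slope.
\item A random perturbation of the equally spaced knots lowers the exponent to $1/(4m+2)$. It uses no data, keeps the mesh ratio bounded, and needs no further assumption on the model. No rule that ignores the data does better.
\item On the class where $\sum_{j>b}\lambda_j=o(b^{-2q})$, knots chosen from the curves reach the exponent $1/(4m+4q+2)$. No placement of the knots does better on this class, even one that uses the responses.
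\end{itemize}
For $N_n=o(n)$ each condition is necessary and sufficient, with no logarithmic gap. The lower bounds concern regions built on unpenalized least squares, not all methods of inference. We know of no earlier necessary condition on the number of knots for these regions, and of no earlier proof of their validity below $1/(4m)$ under the same model assumptions.

The proofs treat the spline bias as the error of a quadrature rule for the $m$-fold integral of the curve, with the knots as nodes. A link between knots and sampling points is familiar from the design problem of Sacks and Ylvisaker (1966); see Eubank et al.\ (1981) and Ritter (1996). The gain of half an order from random nodes, and the use of disjoint bumps for lower bounds, go back to Bakhvalov (1959); see also Haber (1969). For the third upper bound we use the continuous volume sampling of Belhadji et al.\ (2020). The exponent $2m+2q+1$ behind it also governs the prediction rate of smoothing splines in Crambes et al.\ (2009).

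Section 2 describes the model and the region based on asymptotic normality. Section 3 describes the EL region and states the theorems. Section 4 gives an explicit model in which equally spaced knots fail and jittered knots succeed. All proofs are in Section 5.

\section{Asymptotic normality method}

We observe independent copies $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, of $(X,Z,Y)$, where
\[
Y=Z^T\beta_0+\ip{X}{\alpha}+\epsilon .
\]
Here $Z\in\mathbb R^p$, and $X$ is a random element of $L^2([0,1])$, whose inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. The error is independent of $(X,Z)$, with mean zero and variance $\sigma^2>0$. The Euclidean norm is written $|\cdot|$.

Fix a degree $k\ge0$ and put $m=k+1$. Let
\[
K_u(t)=\frac{(t-u)^k}{k!}\,1\{t>u\}.
\]
Let $N_n\ge1$ be nonrandom integers, and choose at most $N_n$ knots in $(0,1)$. The spline space $S_n$ is spanned by the polynomials of degree at most $k$ and the functions $K_u$ with $u$ a knot. Its dimension is at most $k_n=N_n+m$. Let $\{B_j\}$ be its B-spline basis, $B=[\ip{X_i}{B_j}]$, and $A$ the orthogonal projection onto the column space of $B$. Thus $A=B(B^TB)^{-1}B^T$ whenever the inverse exists.

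With $\bY=(Y_1,\dots,Y_n)^T$ and $\bZ=(Z_1,\dots,Z_n)^T$, the least squares estimators are
\[
\hat\Sigma=\frac{\bZ^T(I-A)\bZ}{n},\qquad
\hat\beta=\hat\Sigma^{-1}\frac{\bZ^T(I-A)\bY}{n},\qquad
\hat\sigma^2=\frac{|(I-A)(\bY-\bZ\hat\beta)|^2}{n}.
\]
In all cases below, $\hat\Sigma$ is invertible with probability tending to one. The Wald region of level $1-\gamma$, $0<\gamma<1$, is
\begin{equation}\label{wald}
\Big\{\beta:\ \frac{n}{\hat\sigma^2}(\hat\beta-\beta)^T\hat\Sigma(\hat\beta-\beta)\le\chi^2_p(1-\gamma)\Big\}.
\end{equation}

Condition (A1) of Yuan and Zhang (2017) asks for a bounded ratio of the largest to the smallest knot spacing, and for spacings of order $n^{-r}$ with $1/(4m)<r<1/2$. This is the condition that we vary. We keep their other conditions and their labels.

\medskip
(A2) $E\|X\|^4<\infty$, and the covariance operator $\Gamma$ of $X$ is injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$.

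(A3) $Z$ and $\epsilon$ have finite fourth moments.

(A4) $E(Z|X)=(\ip{X}{g_1},\dots,\ip{X}{g_p})^T$, and $\alpha,g_1,\dots,g_p\in C^m([0,1])$.

(A5) The covariance matrix $\Sigma$ of $\eta=Z-E(Z|X)$ is positive definite.
\medskip

For $q\ge0$, let $\mathcal P_q$ be the class of models, with any $p$, that satisfy (A2)--(A5) and
\begin{equation}\label{tail}
\sum_{j>b}\lambda_j=o(b^{-2q})\qquad(b\to\infty).
\end{equation}
Since $\Gamma$ has finite trace, $\mathcal P_0$ contains every model that satisfies (A2)--(A5).

\section{The empirical likelihood method}

The EL ratio of Yuan and Zhang (2017) is
\[
\mathcal R_n(\beta)=\sup\Big\{\prod_{i=1}^n n\pi_i:\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_iW_i(\beta)=0\Big\},
\]
where $W_i(\beta)=Z_i\,[(I-A)(\bY-\bZ\beta)]_i$ and $\sup\emptyset=0$. Put
\[
\Sigma_1=E(ZZ^T),\qquad \Sigma_0=\Sigma^{1/2}\Sigma_1^{-1}\Sigma^{1/2},\qquad \hat\Sigma_1=\bZ^T\bZ/n .
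\]
Let $U\sim\mathcal N(0,I_p)$, and let $\hat c_\gamma$ be the $(1-\gamma)$ quantile of $U^T\hat\Sigma^{1/2}\hat\Sigma_1^{-1}\hat\Sigma^{1/2}U$ with the matrices held fixed. The EL region is\footnote{We correct evident misprints in Yuan and Zhang (2017). In particular, their display (2) interchanges $\hat\Sigma$ and $\hat\Sigma_1$, and their Wald statistic has $\hat\Sigma^{-1}$ for $\hat\Sigma$. Our proofs use no result of that paper or of Zhou et al.\ (2016).}
\begin{equation}\label{el}
\{\beta:\ -2\log\mathcal R_n(\beta)\le\hat c_\gamma\}.
\end{equation}

We say that the inference is \emph{valid} at a model if
\[
-2\log\mathcal R_n(\beta_0)\Rightarrow U^T\Sigma_0U,\qquad
\sqrt n(\hat\beta-\beta_0)\Rightarrow\mathcal N(0,\sigma^2\Sigma^{-1}),
\]
and the coverage probabilities of (\ref{wald}) and (\ref{el}) tend to $1-\gamma$. We say that it \emph{breaks down} if, along a subsequence of sample sizes,
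\[
-2\log\mathcal R_n(\beta_0)\xrightarrow{P}\infty,\qquad \sqrt n\,|\hat\beta-\beta_0|\xrightarrow{P}\infty,
\]
and both coverage probabilities tend to zero. In both definitions the model does not change with $n$.

Let $\xi$ denote auxiliary randomness, independent of the sample. Probabilities include $\xi$, and all rules are measurable. A rule for placing the knots is of \emph{type I} if the knots are nonrandom, of \emph{type II} if they are a function of $\xi$, and of \emph{type III} if they are a function of $(X_1,\dots,X_n,\xi)$. We use two particular rules. Write $N=N_n$.

\medskip
{\bf Jittered knots} (type II). Let $V_1,\dots,V_{N+1}$ be independent and uniform on $[-1/3,1/3]$, and put
\begin{equation}\label{jit}
t_j=(j+V_j+V_{j+1})h,\qquad h=\frac1{N+1},\qquad j=1,\dots,N .
\end{equation}
All spacings, including $t_1$ and $1-t_N$, lie in $[h/3,5h/3]$. The mesh ratio is therefore at most 5.

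\medskip
{\bf Volume sampled knots} (type III). Put
\[
\bF(u)=n^{-1/2}\big(\ip{X_1}{K_u},\dots,\ip{X_n}{K_u}\big)^T,\qquad Q=\int_0^1\bF(u)\bF(u)^Tdu .
\]
Draw $N'=\min(N,\operatorname{rank}Q)$ knots from the density on $[0,1]^{N'}$ proportional to $\det[\bF(t_a)^T\bF(t_b)]_{a,b\le N'}$.

\begin{theorem}\label{up}
Let $N_n=o(n)$ and $q\ge0$.
\begin{enumerate}
\item[(i)] With nonrandom knots of largest spacing $O(1/N_n)$, the inference is valid at every model in $\mathcal P_0$ if $\liminf N_n/n^{1/(4m)}>0$.
\item[(ii)] With jittered knots, it is valid at every model in $\mathcal P_0$ if $\liminf N_n/n^{1/(4m+2)}>0$.
\item[(iii)] With volume sampled knots, it is valid at every model in $\mathcal P_q$ if $\liminf N_n/n^{1/(4m+4q+2)}>0$.
\end{enumerate}
\end{theorem}

At the lower end, part (i) adds only the endpoint to the known range. Parts (ii) and (iii) go below it. The next theorem shows that none of the three conditions can be weakened. All our counterexamples have $p=1$ and the form
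\begin{equation}\label{test}
Z=\ip{X}{\alpha}+\eta,\qquad Y=Z\beta_0+\ip{X}{\alpha}+\epsilon,
\end{equation}
where $X,\eta,\epsilon$ are independent and $\eta,\epsilon\sim\mathcal N(0,1)$. Such a model satisfies (A3)--(A5) as soon as (A2) holds and $\alpha\in C^m([0,1])$.

\begin{theorem}\label{low}
Let $q\ge0$. In each of the following cases the inference breaks down at a model in $\mathcal P_q$ of the form (\ref{test}) with $\alpha(t)=t^m$.
\begin{enumerate}
\item[(i)] The rule is of type I and $\liminf N_n/n^{1/(4m)}=0$.
\item[(ii)] The rule is of type II and $\liminf N_n/n^{1/(4m+2)}=0$.
\item[(iii)] The knots are an arbitrary function of the whole sample and $\xi$, and $\liminf N_n/n^{1/(4m+4q+2)}=0$.
\end{enumerate}
In (i) and (ii), $X$ is Gaussian and its eigenvalues decay at least geometrically. In (iii), $\|X\|\le1$, and one model, depending only on $m$, $q$ and $(N_n)$, serves for all rules.
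\end{theorem}

Since the model in (iii) does not depend on the rule, knowledge of the true distribution would not help in placing the knots. Theorems \ref{up} and \ref{low} combine to give the following.

\begin{corollary}
Let $N_n=o(n)$ and $q\ge0$. There is a rule of a given type, with at most $N_n$ knots, for which the inference is valid throughout $\mathcal P_q$ if and only if $\liminf N_n/n^{r_*}>0$, where
\[
r_*=\frac1{4m}\ \text{ (type I)},\qquad r_*=\frac1{4m+2}\ \text{ (type II)},\qquad r_*=\frac1{4m+4q+2}\ \text{ (type III)}.
\]
\end{corollary}

On the full class $\mathcal P_0$ the last two exponents coincide. Under (A2)--(A5) alone, jittering thus gains as much as any placement of the knots can. The first and third exponents cannot be lowered by a change of basis either.

\begin{theorem}\label{basis}
Let $q\ge0$, and replace the spline space by any linear subspace $S_n\subset L^2([0,1])$ of dimension at most $k_n$, where $k_n\ge1$ is nonrandom. The inference breaks down at a model in $\mathcal P_q$ in each of the following cases.
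\begin{enumerate}
\item[(i)] $S_n$ is nonrandom and $\liminf k_n/n^{1/(4m)}=0$.
\item[(ii)] $S_n$ is a function of $(X_1,\dots,X_n,\xi)$ and $\liminf k_n/n^{1/(4m+4q+2)}=0$.
\end{enumerate}
\end{theorem}

Part (i) covers Fourier, polynomial and wavelet bases. Part (ii) covers empirical principal components and random projections.

\section{Example}

In this section we give one explicit model that separates equally spaced knots from jittered knots along the whole sequence of sample sizes.

Take a nonnegative, nonzero $C^\infty$ function with compact support in $(0,1)$. Let $\psi$ be its $m$-th derivative, scaled so that $\|\psi\|=1$. Integration by parts shows that $\psi$ is orthogonal to the polynomials of degree at most $k$, and that $c_0=\ip{\psi}{t^m}\ne0$. Let $\phi_1=1$ and $\phi_l(t)=\sqrt2\cos((l-1)\pi t)$ for $l\ge2$. With independent standard normal variables $\zeta_l,\zeta_l'$, and with $\{\cdot\}$ the fractional part, put
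\begin{equation}\label{ex}
X(t)=\sum_{l\ge1}l^{-2}\big[\zeta_l\,\psi(\{2^lt\})+\zeta_l'\,\phi_l(t)\big].
\end{equation}
The series converges uniformly almost surely, so $X$ is a Gaussian process with continuous paths.

\begin{proposition}\label{prop}
Consider (\ref{test}) with $\alpha(t)=t^m$ and $X$ as in (\ref{ex}). Let $1/(4m+2)\le r<1/(4m)$, and for large $n$ let $N_n+1$ be the largest power of 2 not exceeding $n^r$. As $n\to\infty$, the coverage probabilities of (\ref{wald}) and (\ref{el}) tend to $0$ with $N_n$ equally spaced knots, and to $1-\gamma$ with $N_n$ jittered knots.
\end{proposition}

For quadratic splines, which Yuan and Zhang (2017) use in their simulations, this range is $1/14\le r<1/12$. The failure is a resonance. The curves contain a periodic component whose period is the knot spacing. It is orthogonal to every spline but not to the slope, so it acts as an omitted confounder. After jittering, the approximation errors on distant knot intervals can be made independent with mean zero, and they largely cancel in the inner product with a curve.

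Each realization of (\ref{jit}) is a nonrandom knot sequence and has its own bad model by Theorem \ref{low}(i). This is consistent with Theorem \ref{up}(ii), where the model is fixed before the knots are drawn. The draw has no first order effect on the estimator: by (\ref{ident}) and (\ref{lin}) below, two draws give values of $\hat\beta$ that differ by $o_p(n^{-1/2})$.

\section{Proof}

Lemmas \ref{valid} and \ref{fail} reduce the theorems to bounds on an approximation error. Lemmas \ref{jitter} and \ref{volume} bound this error from above, and Lemmas \ref{gauss}--\ref{signs} bound it from below.

Let $\mathcal F_n=\sigma(X_1,\dots,X_n,\xi)$ and $\bX f=(\ip{X_1}{f},\dots,\ip{X_n}{f})^T$. The approximation error is
\[
\Delta_n(f)=\frac1n|(I-A)\bX f|^2=\min_{s\in S_n}\frac1n\sum_{i=1}^n\ip{X_i}{f-s}^2 .
\]
Write $\be=(\epsilon_1,\dots,\epsilon_n)^T$, $\bu=(I-A)\bX\alpha$, $W_i=W_i(\beta_0)$, $G_n=n^{-1/2}\sum_iW_i$ and $H_n=n^{-1}\sum_iW_iW_i^T$. Then
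\begin{equation}\label{ident}
W_i=Z_i\,[\be+\bu-A\be]_i,\qquad \sqrt n(\hat\beta-\beta_0)=\hat\Sigma^{-1}G_n .
\end{equation}
Let $\mu\in\mathbb R^p$ be such that all the numbers $1+\mu^TW_i/\sqrt n$ are positive. For feasible weights, the numbers $n\pi_i(1+\mu^TW_i/\sqrt n)$ have mean one, so their product is at most one. Hence
\begin{equation}\label{dual}
-2\log\mathcal R_n(\beta_0)\ge\ell(\mu):=2\sum_i\log(1+\mu^TW_i/\sqrt n).
\end{equation}
Equality holds at a stationary point of $\ell$, because there the weights $\pi_i=n^{-1}(1+\mu^TW_i/\sqrt n)^{-1}$ are feasible. We often use that the maximum of $n$ iid nonnegative square integrable variables is $o_p(\sqrt n)$.

The decomposition in the first lemma is the usual one for series estimators (Donald and Newey (1994), Cattaneo et al.\ (2018)).

\begin{lemma}\label{valid}
Assume (A2)--(A5). Suppose that $A$ is $\mathcal F_n$-measurable, that $k_n=o(n)$, and that $\Delta_n(f)=o_p(n^{-1/2})$ for $f=\alpha,g_1,\dots,g_p$. Then the inference is valid.
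\end{lemma}

{\bf Proof:} We have $0\le A_{ii}\le1$ and $\sum_iA_{ii}\le k_n$. So for identically distributed integrable variables $T_i\ge0$ and any $L>0$,
\[
E\sum_iA_{ii}T_i\le Lk_n+nE(T_11\{T_1>L\}).
\]
The left side is therefore $o(n)$.

Fix $j$, and let $\bh=(\eta_{1j},\dots,\eta_{nj})^T$ and $\bv=(I-A)\bX g_j$. Given $\mathcal F_n$, the entries of $\bh$ are independent and centered. Also $\be$ is independent of $(\mathcal F_n,\bZ)$. Hence $E|A\be|^2\le\sigma^2k_n$, and
\begin{equation}\label{lev}
\begin{gathered}
E|A\bh|^2=E\sum_iA_{ii}\eta_{ij}^2=o(n),\\
E\sum_i|Z_i|^2[A\be]_i^2=\sigma^2E\sum_iA_{ii}|Z_i|^2=o(n).
\end{gathered}
\end{equation}
By assumption $|\bu|^2$ and $|\bv|^2$ are $o_p(\sqrt n)$. The $j$-th coordinate of $\sum_iW_i$ is
\[
\bh^T\be+\bv^T\bu+\bh^T\bu+(\bv-A\bh)^T\be .
\]
The second term is $o_p(\sqrt n)$ by the Cauchy--Schwarz inequality. Given $\mathcal F_n$, the third has second moment at most $|\bu|^2\max_iE(\eta_{ij}^2|X_i)$, which is $o_p(n)$ by (A3). Given $(\mathcal F_n,\bZ)$, the fourth has second moment $\sigma^2|\bv-A\bh|^2=o_p(n)$. Thus
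\begin{equation}\label{lin}
G_n=\frac1{\sqrt n}\sum_i\eta_i\epsilon_i+o_p(1)\Rightarrow\mathcal N(0,\sigma^2\Sigma).
\end{equation}

The $j$-th column of $(I-A)\bZ$ is $\bh+(\bv-A\bh)$, so $\hat\Sigma\xrightarrow{P}\Sigma$. With (\ref{ident}) this gives the limit law of $\hat\beta$. The residual vector differs from $\be$ by $\bu-A\be-(I-A)\bZ(\hat\beta-\beta_0)$, whose squared norm is $o_p(n)$. So $\hat\sigma^2\xrightarrow{P}\sigma^2$, and the coverage of (\ref{wald}) tends to $1-\gamma$.

By (\ref{ident}) and (\ref{lev}),
\[
\sum_i|W_i-Z_i\epsilon_i|^2\le2|\bu|^2\max_i|Z_i|^2+2\sum_i|Z_i|^2[A\be]_i^2=o_p(n).
\]
It follows that $H_n\xrightarrow{P}\sigma^2\Sigma_1$ and $\max_i|W_i|=o_p(\sqrt n)$. The limit is positive definite, since $\Sigma_1-\Sigma$ is positive semidefinite. For each fixed $L$, Taylor's formula now gives
\[
\sup_{|\mu|\le L}\big|\ell(\mu)-2\mu^TG_n+\mu^TH_n\mu\big|=o_p(1).
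\]
If $L$ and then $n$ are large, then with probability as close to one as we wish, $|H_n^{-1}G_n|<L$ and $\ell<0=\ell(0)$ on the sphere $|\mu|=L$. On this event the maximum of $\ell$ over the ball is attained at a stationary point. By the equality case of (\ref{dual}),
\[
-2\log\mathcal R_n(\beta_0)=G_n^TH_n^{-1}G_n+o_p(1)\Rightarrow U^T\Sigma_0U .
\]
The limit has a continuous distribution function that is strictly increasing on $(0,\infty)$. Since $\hat\Sigma$ and $\hat\Sigma_1$ are consistent, $\hat c_\gamma$ converges in probability to its $(1-\gamma)$ quantile. So the coverage of (\ref{el}) tends to $1-\gamma$. \qed

\begin{lemma}\label{fail}
Consider a model (\ref{test}) with $E\|X\|^4<\infty$, and let $A$ depend on the data in any way. Suppose that, along a subsequence, $\sqrt n\,\Delta_n(\alpha)\xrightarrow{P}\infty$ and the range of $A$ lies in an $\mathcal F_n$-measurable subspace of dimension $O_p(\sqrt n)$. Then the inference breaks down along that subsequence.
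\end{lemma}

{\bf Proof:} Enlarge the subspace so that it contains $\bX\alpha$, and hence $\bu$. Let $\Pi$ be the projection onto it, and let $\bh=(\eta_1,\dots,\eta_n)^T$. Since $\bh$ and $\be$ are independent of $\mathcal F_n$, both $|\Pi\bh|^2$ and $|\Pi\be|^2$ are $O_p(\sqrt n)$. By assumption $|\bu|^2/\sqrt n\xrightarrow{P}\infty$. Therefore
\[
\sum_iW_i=|\bu|^2+\bu^T\Pi(\bh+\be)+\bh^T\be-(\Pi\bh)^TA\,\Pi\be=|\bu|^2(1+o_p(1)),
\]
and $G_n\xrightarrow{P}+\infty$. Moreover,
\[
nH_n\le2\sum_iZ_i^2\epsilon_i^2+2|\bu-A\be|^2\max_iZ_i^2=O_p(\sqrt n\,|\bu|^2),
\]
so $H_n=O_p(G_n)$.

Take $\mu=1/(2\sqrt{H_n})$ in (\ref{dual}). The numbers $x_i=\mu W_i/\sqrt n$ satisfy $\sum_ix_i^2=1/4$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Thus
\[
-2\log\mathcal R_n(\beta_0)\ge\frac{G_n}{\sqrt{H_n}}-\frac12\xrightarrow{P}\infty .
\]
Since $\hat\Sigma\le\hat\Sigma_1$, we have $\hat c_\gamma\le\chi^2_1(1-\gamma)$, and the coverage of (\ref{el}) tends to zero.

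When $G_n\ne0$ we have $\hat\Sigma>0$. Also $\hat\Sigma\le\hat\Sigma_1=O_p(1)$ and $\hat\sigma^2\le|\bY-\bZ\beta_0|^2/n=O_p(1)$. So $\sqrt n(\hat\beta-\beta_0)=G_n/\hat\Sigma$ and the Wald statistic $G_n^2/(\hat\Sigma\hat\sigma^2)$ both tend to infinity in probability. \qed

\medskip
The upper bounds start from Taylor's formula. For $f\in C^m([0,1])$ and $w=f^{(m)}$, the function $f$ differs by a polynomial of degree at most $k$ from
\[
\mathcal Kw=\int_0^1w(u)K_u\,du .
\]
A spline approximation of $f$ is thus a quadrature formula for this integral, with nodes at the knots.

\begin{lemma}\label{jitter}
Let $E\|X\|^2<\infty$, $f\in C^m([0,1])$ and $N=N_n\to\infty$.
\begin{enumerate}
\item[(i)] For nonrandom knots of largest spacing $O(1/N)$, we have $E\Delta_n(f)=o(N^{-2m})$.
\item[(ii)] For jittered knots, we have $E\Delta_n(f)=o(N^{-2m-1})$.
\end{enumerate}
\end{lemma}

{\bf Proof:} (i) If the largest spacing is $h$, the uniform distance from $f$ to $S_n$ is at most $C_mh^m\sup|f^{(m)}|$ (de Boor (2001), Chapter XII). Let $P_n$ be the $L^2$ projection onto $S_n$. Then $\|f-P_nf\|=O(N^{-m})$, and by density $P_nx\to x$ for every $x\in L^2$. Since $\ip{X}{f-P_nf}=\ip{X-P_nX}{f-P_nf}$, dominated convergence gives
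\[
E\Delta_n(f)\le\|f-P_nf\|^2\,E\|X-P_nX\|^2=o(N^{-2m}).
\]

(ii) Let $N\ge m+3$ and $h=1/(N+1)$. Constants $C$ depend only on $m$ and $\sup|w|$. For $0\le j\le N+1$ put
\[
I_j=[(j-\tfrac12)h,(j+\tfrac12)h]\cap[0,1],\qquad J_j=[(j-m-3)h,(j+m+3)h]\cap[0,1].
\]
Put $j^*=\min(j+2,N-m)$. The $m+1$ knots $t_{j^*},\dots,t_{j^*+m}$ lie in $J_j$ and are at least $h/3$ apart. Their Lagrange polynomials $L_{j0},\dots,L_{jm}$, of degree $m$, are therefore bounded by $C$ on $J_j$. For $u\in I_j$ define
\[
D_{j,u}=K_u-\sum_{a=0}^mL_{ja}(u)K_{t_{j^*+a}} .
\]
If $t$ lies to the left of $J_j$, then $v\mapsto K_v(t)$ vanishes on $J_j$. If $t$ lies to the right, it is a polynomial of degree $k$ on $J_j$. Also $\int_0^1K_v(t)dt=(1-v)^m/m!$ is a polynomial in $v$ of degree $m$. Interpolation reproduces all of these. Finally, $|K_v(t)|\le Ch^k$ for $v,t\in J_j$. Hence
\begin{equation}\label{local}
D_{j,u}=0\ \text{ outside }J_j,\qquad\int_0^1D_{j,u}(t)dt=0,\qquad\|D_{j,u}\|\le Ch^{m-1/2}.
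\end{equation}

Call $j$ interior if $1\le j\le N-m-2$, in which case $j^*=j+2$. The density of $V_j+V_{j+1}$ is $\frac94(\frac23-|v|)_+$. So the density $d_j$ of $t_j$ is at least $3/(8h)$ on $I_j$. For interior $j$ put
\[
R_j=\int_{I_j}w(u)D_{j,u}\,du-\frac{1\{t_j\in I_j\}}{d_j(t_j)}\,w(t_j)D_{j,t_j}.
\]
For the other $m+4$ indices, let $R_j$ be the integral alone. Put $R=\sum_jR_j$. The functions $K_u-D_{j,u}$ and $D_{j,t_j}$ belong to $S_n$, and the intervals $I_j$ partition $[0,1]$ up to endpoints. Therefore $f-R\in S_n$. By (\ref{local}), each $R_j$ vanishes outside $J_j$, has integral zero, and satisfies $\|R_j\|\le Ch^{m+1/2}$.

For interior $j$, the knot $t_j$ is independent of $t_{j+2},\dots,t_{j+m+2}$. Conditioning on these knots shows that $ER_j=0$. Furthermore $R_j$ depends only on $V_j,\dots,V_{j+m+3}$, so interior terms whose indices differ by more than $m+3$ are independent. For fixed $x\in L^2$ it follows that
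\[
E\ip{x}{R}^2\le C\sum_jE\ip{x}{R_j}^2\le Ch^{2m+1}\Omega_N(x),\qquad
\Omega_N(x)=\sum_j\min_{c\in\mathbb R}\int_{J_j}(x-c)^2dt .
\]
The intervals $J_j$ have bounded overlap, so $\Omega_N^{1/2}$ is a seminorm bounded by $C\|\cdot\|$. It tends to zero at every continuous function, and hence at every $x\in L^2$. Since $R$ is independent of the sample, dominated convergence gives
\[
E\Delta_n(f)\le Ch^{2m+1}E\,\Omega_N(X)=o(N^{-2m-1}).
\]
\qed

\begin{lemma}\label{volume}
Assume (A2) and (\ref{tail}), and let $f\in C^m([0,1])$ and $N=N_n\to\infty$. For volume sampled knots, $E\Delta_n(f)=o(N^{-2m-2q-1})$.
\end{lemma}

{\bf Proof:} Let $\tau_1\ge\tau_2\ge\cdots$ be the positive eigenvalues of $Q$. We first show that, for $0\le d\le N$,
\begin{equation}\label{vs}
E(\Delta_n(f)\,|\,X_1,\dots,X_n)\le\frac{\|w\|^2}{N+1-d}\sum_{j>d}\tau_j .
\end{equation}
This is the argument of Belhadji et al.\ (2020) and Guruswami and Sinop (2012), which we include for completeness.

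Put $y=\int_0^1w(u)\bF(u)du=n^{-1/2}\bX\mathcal Kw$. Then $\Delta_n(f)$ is at most the squared distance from $y$ to the span of the vectors $\bF(t_a)$. If $\operatorname{rank}Q\le N$, these vectors span the range of $Q$ almost surely, and the distance is zero.

Otherwise use the eigenbasis of $Q$. In it $F_j(u)=\sqrt{\tau_j}\varphi_j(u)$ with $\varphi_j$ orthonormal in $L^2$, and $y_j=\sqrt{\tau_j}w_j$ with $w_j=\ip{w}{\varphi_j}$. For an index set $J$ put $\tau_J=\prod_{j\in J}\tau_j$, and let $e_N=\sum_{\#J=N}\tau_J$. The functions $\Phi_J=\det[\varphi_j(t_a)]_{j\in J,\,a\le N}$ with $\#J=N$ are orthogonal on $[0,1]^N$, with squared norm $N!$. By the Cauchy--Binet formula, the Gram determinants of $(\bF(t_1),\dots,\bF(t_N))$ and of $(y,\bF(t_1),\dots,\bF(t_N))$ are
\[
\sum_{\#J=N}\tau_J\Phi_J^2\qquad\text{and}\qquad\sum_{\#J=N+1}\tau_J\Big(\sum_{j\in J}\pm w_j\Phi_{J\setminus\{j\}}\Big)^2 .
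\]
The first integrates to $N!\,e_N$, and the second to at most $N!\,\|w\|^2e_{N+1}$. The squared distance is the second divided by the first, so its mean under the sampling density is at most $\|w\|^2e_{N+1}/e_N$. Every set of $N+1$ indices has at least $N+1-d$ elements above $d$. Thus $(N+1-d)e_{N+1}\le e_N\sum_{j>d}\tau_j$, which proves (\ref{vs}).

The $\tau_j$ are the squared singular values of the operator $n^{-1/2}\bX\mathcal K$. Let $b=\lfloor N/(2m+2)\rfloor$. Let $P$ be the projection onto the piecewise polynomials of degree at most $k$ on $b$ equal cells, which has rank $mb$. Taylor's formula and the Cauchy--Schwarz inequality on each cell show that $(I-P)\mathcal K$ has operator norm at most $b^{-m}$. Let $\Pi$ be the projection onto the span of $EX$ and the first $b$ eigenfunctions of $\Gamma$. Then
\[
\bX\mathcal K-\bX(I-\Pi)(I-P)\mathcal K
\]
has rank at most $d=(m+1)b+1\le N/2+1$. The sum $\sum_{j>d}\tau_j$ is the least squared Hilbert--Schmidt error of an approximation of $n^{-1/2}\bX\mathcal K$ with rank at most $d$. Therefore
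\[
E\sum_{j>d}\tau_j\le b^{-2m}E\,\frac1n\sum_i\|(I-\Pi)X_i\|^2\le b^{-2m}\sum_{j>b}\lambda_j=o(N^{-2m-2q}).
\]
Since $N+1-d\ge N/2$, the lemma follows from (\ref{vs}). \qed

\medskip
For the lower bounds we use $\psi$, $c_0$ and the orthonormal basis $(\phi_l)$ of Section 4. For an interval $I=(a,a+|I|)\subset[0,1]$, put $\psi_I(t)=|I|^{-1/2}\psi((t-a)/|I|)$ on $I$ and zero elsewhere. Then
\begin{equation}\label{bump}
\|\psi_I\|=1,\qquad\ip{\psi_I}{t^m}=c_0|I|^{m+1/2},
\end{equation}
and $\psi_I$ is orthogonal to every spline with no knot in $I$. Write $\psi_{M,j}$ for $\psi_I$ with $I=((j-1)/M,j/M)$. For a finite dimensional subspace $S$, put
\[
\Lambda_M(f,S)=M^{2m}\min_{s\in S}\sum_{j=1}^M\ip{\psi_{M,j}}{f-s}^2 .
\]

\begin{lemma}\label{gauss}
Let $\Psi_l$ be unit vectors in $L^2$, let $a_l>0$ be summable, and put
\[
X=\sum_{l\ge1}\sqrt{a_l}\,(\zeta_l\Psi_l+\zeta_l'\phi_l).
\]
Then (A2) holds, and $\sum_{j>2b}\lambda_j\le2\sum_{l>b}a_l$. Let $S_n$ be a subspace of dimension at most $k_n$ that is a function of $\xi$. Suppose that, along a subsequence, $k_n=O(\sqrt n)$ and there are indices $l=l(n)$ with
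\[
P(\Psi_l\perp S_n)\to1,\qquad\sqrt n\,a_l\ip{\Psi_l}{\alpha}^2\to\infty .
\]
Then in the model (\ref{test}) the inference breaks down along that subsequence.
\end{lemma}

{\bf Proof:} The process is Gaussian with covariance $\Gamma=\sum_la_l(\Psi_l\otimes\Psi_l+\phi_l\otimes\phi_l)$, which is injective. The first $b$ terms have total rank at most $2b$, and the others have total trace $2\sum_{l>b}a_l$. This gives the first claims.

Condition on $\xi$. Let $s^*$ minimize $\ip{\Gamma(\alpha-s)}{\alpha-s}$ over $s\in S_n$, and let $\delta_n^2$ be the minimum. If $\Psi_l\perp S_n$, then $\delta_n^2\ge a_l\ip{\Psi_l}{\alpha}^2$. The vector $\bX(\alpha-s^*)$ has law $\mathcal N(0,\delta_n^2I_n)$. It is uncorrelated with $\bX s$ for all $s\in S_n$, so by joint normality it is independent of $A$. Hence, given $\xi$ and $A$, the variable $n\Delta_n(\alpha)$ is $\delta_n^2$ times a chi-square variable with at least $n-k_n$ degrees of freedom. Thus $\sqrt n\,\Delta_n(\alpha)\xrightarrow{P}\infty$. Apply Lemma \ref{fail} with the range of $A$ as the subspace. \qed

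\begin{lemma}\label{atoms}
Let $q\ge0$, and let $k_n$ be positive integers with $\liminf k_n/n^{1/(4m+4q+2)}=0$. There are a law of $X$ satisfying (A2), (\ref{tail}) and $\|X\|\le1$, sample sizes $n_l\uparrow\infty$, and integers $M_l\ge\max(2^l,2k_{n_l})$ with the following property. For $n=n_l$, with probability tending to one, the range of $\bX$ has dimension at most $4\sqrt n$ and
\begin{equation}\label{emp}
\frac1{\sqrt n}\sum_{i=1}^n\ip{X_i}{f}^2\ge\frac{8^l}2M_l^{2m}\sum_{j=1}^{M_l}\ip{\psi_{M_l,j}}{f}^2\qquad\text{for all }f\in L^2 .
\end{equation}
On this event $\sqrt n\,\Delta_n(\alpha)\ge8^l\Lambda_{M_l}(\alpha,S_n)/2$ for every $\alpha$ and every $S_n$.
\end{lemma}

{\bf Proof:} Put $\nu=2m+2q+1$, so that $\limsup\sqrt n\,k_n^{-\nu}=\infty$. Let $n_0=M_0=1$. Given $n_{l-1}$ and $M_{l-1}$, put $\theta_l=4^{-l}/n_{l-1}$. Then choose $n_l>n_{l-1}$ such that $M_l=2M_{l-1}k_{n_l}$ satisfies
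\begin{equation}\label{choice}
\sqrt{n_l}\,\theta_lM_l^{-\nu}\ge8^l .
\end{equation}
Level $l$ consists of the $M_l+1$ functions $\phi_l,\psi_{M_l,1},\dots,\psi_{M_l,M_l}$. Give each of them probability $a_l=\theta_lM_l^{-1-2q}$. The level has total probability at most $2\theta_lM_l^{-2q}$, and these bounds sum to at most $2/3$. Give the remaining probability to the zero function. Let $X$ be a function drawn in this way, multiplied by an independent random sign. Then $\|X\|\le1$ and $EX=0$, and $\Gamma$ is injective because every $\phi_l$ occurs.

For large $b$, let $l$ be the first index with $4M_l>b$. The earlier levels contain at most $4M_{l-1}\le b$ functions. Hence
\[
\sum_{j>b}\lambda_j\le2\sum_{i\ge l}\theta_iM_i^{-2q}\le2(b/4)^{-2q}\sum_{i\ge l}\theta_i=o(b^{-2q}),
\]
which is (\ref{tail}).

Now take $n=n_l$. The probability that some $X_i$ comes from a level above $l$ is at most $2n_l\sum_{i>l}\theta_i\le2\sum_{i>l}4^{-i}$, which tends to zero. If none does, the range of $\bX$ has dimension at most $4M_l$, and $M_l\le\sqrt n$ by (\ref{choice}).

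By Chebyshev's inequality, the probability that some $\psi_{M_l,j}$ is drawn fewer than $na_l/2$ times is at most $4M_l/(na_l)$. This tends to zero by (\ref{choice}), because $\nu\ge2+2q$. If each is drawn at least $na_l/2$ times, then (\ref{emp}) holds, since $\sqrt n\,a_l\ge8^lM_l^{2m}$. For the last claim take $f=\alpha-s$ and minimize over $s\in S_n$. \qed

\begin{lemma}\label{signs}
Let $M_l\ge2^l$ be integers, and let $S^{(l)}$ be random subspaces of $L^2$ with dimension at most $M_l/2$. There is a nonrandom $\alpha\in C^m([0,1])$ such that $P\big(\Lambda_{M_l}(\alpha,S^{(l)})<4^{-l-1}\big)\to0$.
\end{lemma}

{\bf Proof:} Let $\omega_{lj}$ be independent random signs, independent of the subspaces, and put
\[
\alpha_\omega=\sum_{l\ge1}2^{-l}M_l^{-m-1/2}\sum_{j=1}^{M_l}\omega_{lj}\psi_{M_l,j}.
\]
The functions in the inner sum have disjoint supports. So the derivatives of order at most $m$ of the $l$-th term are bounded by $C2^{-l}$, and $\alpha_\omega\in C^m([0,1])$ for every $\omega$.

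Fix $l$, write $M=M_l$, and condition on $S^{(l)}$ and on the signs of the other levels. Then
\[
\Lambda_M(\alpha_\omega,S^{(l)})=4^{-l}\,T/M,\qquad T=|\Pi(\omega_l+v)|^2 .
\]
Here $\omega_l=(\omega_{lj})_{j\le M}$, the vector $v\in\mathbb R^M$ is fixed, and $\Pi$ is the projection onto the orthogonal complement of $\{(\ip{\psi_{M,j}}{s})_{j\le M}:s\in S^{(l)}\}$. We have
\[
ET=\operatorname{tr}\Pi+|\Pi v|^2\ge M/2,\qquad\operatorname{Var}T=2\sum_{i\ne j}\Pi_{ij}^2+4|\Pi v|^2\le4ET .
\]
Chebyshev's inequality gives $P(T<M/4)\le16/ET\le32/M$. These bounds are summable in $l$. By Fubini's theorem, for almost every $\omega$ the probabilities in the statement, with $\alpha=\alpha_\omega$, are summable. Fix one such $\omega$. \qed

\medskip
{\bf Proof of Theorem \ref{up}:} In the three cases put $\nu=2m$, $2m+1$ and $2m+2q+1$. The hypothesis gives $N_n^{-\nu}=O(n^{-1/2})$. By Lemmas \ref{jitter} and \ref{volume} and Markov's inequality, $\Delta_n(f)=o_p(n^{-1/2})$ for $f=\alpha,g_1,\dots,g_p$. The knots are $\mathcal F_n$-measurable, so Lemma \ref{valid} applies. \qed

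\medskip
{\bf Proof of Theorem \ref{low}:} Let $\alpha(t)=t^m$. In (i) and (ii) we use Lemma \ref{gauss} with $a_l=2^{-l}$. The eigenvalues then decay at least geometrically, and the model lies in every $\mathcal P_q$.

(i) Choose $n_l\uparrow\infty$ with $\sqrt{n_l}\,k_{n_l}^{-2m}\ge4^l$. For $n=n_l$, the knots cut $(0,1)$ into at most $k_n$ open intervals $I$. Let $\Psi_l$ be the unit vector proportional to $\sum_I|I|^{m+1/2}\psi_I$. It is orthogonal to $S_n$. By (\ref{bump}) and Jensen's inequality,
\[
\ip{\Psi_l}{\alpha}^2=c_0^2\sum_I|I|^{2m+1}\ge c_0^2k_n^{-2m}.
\]
So $\sqrt n\,a_l\ip{\Psi_l}{\alpha}^2\ge c_0^22^l$, and Lemma \ref{gauss} applies.

(ii) Choose $n_l\uparrow\infty$ with $\sqrt{n_l}\,(lN_{n_l})^{-2m-1}\ge4^l$. For $n=n_l$, cut $(0,1)$ into $lN_n$ equal open intervals. The expected numbers of knots in them sum to at most $N_n$. So one of them, say $I$, contains a knot with probability at most $1/l$. Put $\Psi_l=\psi_I$. Then $P(\Psi_l\perp S_n)\ge1-1/l$, and $\sqrt n\,a_l\ip{\Psi_l}{\alpha}^2\ge c_0^22^l$ by (\ref{bump}). Lemma \ref{gauss} applies again.

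(iii) Take $X$ from Lemma \ref{atoms} with $k_n=N_n+m$, and let $n=n_l$. Wherever the knots are, at least $M_l/2$ of the $M_l$ equal open cells contain none. For such a cell and every $s\in S_n$, we have $\ip{\psi_{M_l,j}}{\alpha-s}=c_0M_l^{-m-1/2}$. Hence $\Lambda_{M_l}(\alpha,S_n)\ge c_0^2/2$. With probability tending to one, therefore, $\sqrt n\,\Delta_n(\alpha)\ge c_0^28^l/4$ for all knot sets at once. The range of $A$ lies in the range of $\bX$, which is $\mathcal F_n$-measurable and has dimension $O_p(\sqrt n)$. Lemma \ref{fail} completes the proof. \qed

\medskip
{\bf Proof of Theorem \ref{basis}:} (i) Choose $n_l\uparrow\infty$ such that $M_l=2^lk_{n_l}$ satisfies $\sqrt{n_l}\,M_l^{-2m}\ge16^l$. Take $\alpha$ from Lemma \ref{signs} with $S^{(l)}=S_{n_l}$. These spaces are nonrandom. So by Bessel's inequality, for all large $l$ the squared $L^2$ distance from $\alpha$ to $S_{n_l}$ is at least $4^{-l-1}M_l^{-2m}$. For these $l$, let $\Psi_l$ be the normalized component of $\alpha$ orthogonal to $S_{n_l}$. For the other $l$, let $\Psi_l=\phi_1$. With $a_l=2^{-l}$ we get $\sqrt{n_l}\,a_l\ip{\Psi_l}{\alpha}^2\ge2^l/4$ for large $l$, and Lemma \ref{gauss} applies.

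(ii) Take $X$, $n_l$ and $M_l$ from Lemma \ref{atoms}. The law of $S_{n_l}$ does not involve the slope, so we may then take $\alpha$ from Lemma \ref{signs} with $S^{(l)}=S_{n_l}$. With probability tending to one, $\sqrt{n_l}\,\Delta_{n_l}(\alpha)\ge2^l/8$. Apply Lemma \ref{fail} with the range of $\bX$ as the subspace. \qed

\medskip
{\bf Proof of Proposition \ref{prop}:} The process (\ref{ex}) is that of Lemma \ref{gauss}, with $a_l=l^{-4}$ and $\Psi_l=2^{-l/2}\sum_j\psi_{2^l,j}$. So the model lies in $\mathcal P_0$, and the claim for jittered knots follows from Theorem \ref{up}(ii).

For equally spaced knots, define $l$ by $2^l=N_n+1$. Then $\Psi_l\perp S_n$, and $\ip{\Psi_l}{\alpha}=c_02^{-ml}$ by (\ref{bump}). Since $l=O(\log n)$ and $2mr<1/2$,
\[
\sqrt n\,a_l\ip{\Psi_l}{\alpha}^2\ge c_0^2\,l^{-4}n^{1/2-2mr}\to\infty .
\]
Lemma \ref{gauss} applies along the whole sequence. \qed

\section*{References}
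\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals (in Russian). English translation: \emph{J. Complexity} 31 (2015), 502--516.

Belhadji, A., Bardenet, R. and Chainais, P. (2020). Kernel interpolation with continuous volume sampling. arXiv:2002.09677.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. \emph{Econometric Theory} 34, 277--301.

Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. \emph{Ann. Statist.} 37, 35--72.

de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. \emph{J. Multivariate Anal.} 50, 30--40.

Eubank, R. L., Smith, P. L. and Smith, P. W. (1981). Uniqueness and eventual uniqueness of optimal designs in some time series models. \emph{Ann. Statist.} 9, 486--493.

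Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. \emph{Proc. 23rd ACM--SIAM Symposium on Discrete Algorithms}, 1207--1214.

Haber, S. (1969). Stochastic quadrature formulas. \emph{Math. Comp.} 23, 751--764.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.} 35, 70--91.

Li, T. and Zhu, Z. (2020). Inference for generalized partial functional linear regression. \emph{Statist. Sinica} 30, 1379--1397.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.

Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman and Hall/CRC.

Ritter, K. (1996). Asymptotic optimality of regular sequence designs. \emph{Ann. Statist.} 24, 2081--2096.

Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. \emph{Ann. Math. Statist.} 37, 66--89.

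Shin, H. (2009). Partial functional linear regression. \emph{J. Statist. Plann. Inference} 139, 3405--3418.

Yuan, M. and Zhang, Y. (2017). Empirical likelihood inference for partial functional linear regression models based on B-spline. arXiv:1711.00052.

Zhou, J., Chen, Z. and Peng, Q. (2016). Polynomial spline estimation for partial functional linear regression models. \emph{Comput. Statist.} 31, 1107--1129.

\endgroup
\end{document}
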